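\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asmp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\QTE}{\mathrm{QTE}}

\begin{document}
\title{\bf Unconditional Dynamic Quantile Treatment Effects in Monotone Systems with Serially Dependent Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ridesharing platforms compare two policies by switching between them within each day, and they want to know how a permanent change would move the quantiles of the daily total. Li et al.\ (2024) replaced this unconditional quantile treatment effect (QTE) by a conditional one, which they obtained from linear dynamics, independent state errors and one rank shared by the whole day. We study the unconditional QTE when each state and outcome is increasing in its own exogenous shock and the shocks have an unknown joint law, so that the data need not be Markov.

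We give a necessary and sufficient condition for a design to identify the path distribution under an untried schedule. Under smoothness, full support and a Jacobian condition, the two schedules ABAB$\ldots$ and BABA$\ldots$ nonparametrically identify all $2^m$ schedules of an $m$-period day. For designs that re-randomize at bounded intervals, we estimate the per-period QTE from $n$ days at rate $n^{-1/2}$, with a constant free of $m$. This requires bounded shocks, contracting dynamics in a compact analytic family, density conditions and a coverage condition, but no mixing. Smooth nonparametric dynamics give a slower polynomial rate, also free of $m$. We construct a confidence band that is valid for all $n$ and $m$. For pure alternation, under coverage and Lipschitz conditions on a fitted model, we bound the QTE error by that model's Kullback--Leibler error on the two observed schedules.
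\end{abstract}

\section{Introduction}

Technology companies decide whether to launch a policy by running A/B tests. On a ridesharing platform all drivers in a city share one market, so the test is usually run over time. The day is cut into $m$ periods, and the old and new policies take turns. The decision, however, concerns two regimes that the test never uses: the new policy all day and the old policy all day. When bad days matter, the natural criterion is the difference between the quantiles of the daily total under these two regimes.

Learning this dynamic QTE raises two challenges. The first is identification. A quantile of a sum depends on the joint law of all $m$ outcomes under the target regime. The alternating design reveals that law for only two of the $2^m$ schedules. Each policy has marginal probability $1/2$ in each period, but the first assignment determines the others, so sequential positivity fails.

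The second challenge is the curse of horizon. Even when all schedules are possible, inverse probability weights grow exponentially with $m$. The standard remedy is the Markov property. It fails when weather, events or other persistent disturbances affect both the recorded state and later outcomes.

Li et al.\ (2024) describe the unconditional QTE as very hard to learn and work with a conditional version. Their key device is a single rank variable that drives every outcome of the day, which makes conditional quantiles additive. We keep one feature of their model: responses are increasing in shocks that the treatment does not affect. We ask what can be learned once the shared rank, linearity and independence are removed.

\subsection{Related work}

Wang et al.\ (2018) evaluate quantiles of dynamic regimes by inverse probability weighting. Liu et al.\ (2018) and Kallus and Uehara (2020) avoid exponential variance for the mean under the Markov property, and the latter show that it persists in general non-Markov processes. For hidden-state models, Hu and Wager (2023) obtain rates whose exponent depends on the mixing time, and Zhang and Jiang (2024) use coverage conditions on the latent state. These results concern the mean return.

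Rank invariance is the basis of Chernozhukov and Hansen (2005). Torgovitsky (2015) and D'Haultf\oe uille and F\'evrier (2015) identify a static monotone model from a binary instrument, by linking treatment values that share a first-stage rank. Caetano and Escanciano (2021) and Feng (2020) supplement small instruments with covariates. Our identification argument is a dynamic form of this linking idea, with the earlier shocks supplying the variation. Berry and Compiani (2023) use instruments for dynamic models with serially correlated unobservables. Nasr-Esfahany et al.\ (2023) identify a single bijective mechanism under independent noise, a back-door set, or an instrument with at least as many values as the cause. Alomar et al.\ (2023) replay recorded traces after extracting latent inputs whose law is invariant across randomized policies. To our knowledge, these works neither identify all schedules from two nor give horizon-free rates.

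Several of our tools are classical. Our estimator minimizes a distance from independence (Manski, 1983), measured by a kernel discrepancy (Gretton et al., 2012). Our band inverts randomization tests, as in Imbens and Rosenbaum (2005). We also use the uniqueness of triangular maps (Bogachev et al., 2005), the transport inequality of Talagrand (1996), and a Bernstein inequality for analytic families in the spirit of Fefferman and Narasimhan (1995) and Roytwarf and Yomdin (1997).

\subsection{Contributions}

First, we characterize the schedules whose path distribution a given design identifies in the monotone model (Theorem \ref{thm:iff}). Under smoothness, full support and a Jacobian condition, two complementary schedules identify all of them (Theorem \ref{thm:two}).

Second, we remove the curse of horizon for designs that re-randomize at bounded intervals, assuming bounded shocks, smooth contracting dynamics and coverage (Theorem \ref{thm:rate}). For compact analytic families with density conditions the rate is root-$n$. The shock law is never estimated, and the parameters of the dynamics need not be identified. The latter point matters because treatment effects in ridesharing are weak. Theorem \ref{thm:test} gives a finite-sample valid test that attains the same rate under the same conditions.

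Third, for pure alternation we show that a stable model with Lipschitz-transformed Gaussian shocks, if it fits the two observed schedules and satisfies coverage, also predicts the QTE (Theorem \ref{thm:kl}).

\subsection{Organization of the paper}

Section 2 describes the experiments. Section 3 presents the model, identification and the procedures. Section 4 treats spatiotemporal experiments and direct and indirect effects. Section 5 gives the statistical guarantees, and Section 6 discusses their limits. Assumptions and proofs are in the appendices.

\section{Description of the experiments}

A \emph{schedule} is a vector $a\in\{0,1\}^m$, where $a_t=1$ denotes the new policy. A \emph{design} is the known law of the random schedule $A$, and $\mathcal D$ is its support. In period $t$ we observe a state $S_t\in\R^d$, such as demand and supply, the treatment $A_t$, and an outcome $Y_t$, such as drivers' income. Write
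\[
Z_t=(S_t,A_t),\qquad W_t=(W_t^0,\dots,W_t^d)=(Y_t,S_{t+1}).
\]
The \emph{path} of a day is $(S_1,W_1,\dots,W_m)$. We observe the schedules and paths of $n$ independent and identically distributed days.

The \emph{alternating design} picks $1010\ldots$ or $0101\ldots$ with equal probability. The \emph{Bernoulli design} tosses a fair coin in every period. Between them lie designs that alternate but toss a new coin for the phase every few periods. We address three questions.

(Q1) Which designs identify the unconditional QTE?

(Q2) Can it be estimated from a number of days that does not grow with $m$?

(Q3) How should one test whether the new policy is better?

\section{Testing QTE in temporal dependent experiments}

\subsection{QTE, test hypotheses and the model}

Let $S_t(a)$, $Y_t(a)$, $Z_t(a)=(S_t(a),a_t)$ and $W_t(a)$ be the potential variables, and let $R(a)=\sum_{t=1}^mY_t(a)$. With $Q_\tau$ the left-continuous quantile, the estimand is
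\[
\QTE_\tau=Q_\tau\{R(\bm 1)\}-Q_\tau\{R(\bm 0)\}.
\]
We test $H_0:\QTE_\tau\le0$ against $H_1:\QTE_\tau>0$.

Call a Borel function $\psi(z,u)$ \emph{monotone} if every $\psi(z,\cdot)$ is an increasing homeomorphism of $\R$, and write $\psi^{-1}(z,\cdot)$ for the inverse. A \emph{mechanism} is a vector of $d+1$ monotone functions, applied coordinatewise. Throughout we assume that, for mechanisms $g_1,\dots,g_m$,
\begin{equation}\label{model}
S_1=U_0,\qquad W_t^j(a)=g_t^j\{Z_t(a),U_t^j\},\quad j=0,\dots,d,
\end{equation}
where $U=(U_0,\dots,U_m)$ is independent of $A$. The model places no restriction on the joint law of $U$. We call $U_0$ and the $U_t^j$ with $j\ge1$ the \emph{state shocks}.

The varying coefficient models of Li et al.\ (2024) have this form whenever their quantile functions extend to monotone functions after relabelling the rank. In their case $g_t$ is affine in $z$, $U_1^0=\dots=U_m^0$, and the state shocks are additive and independent of each other and of the rank.

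One may also let the shocks depend on the schedule, provided their joint law does not. The data distribution and the QTE are then the same as in \eqref{model}, so our statements about the QTE still apply.

\subsection{Identification}

A quantity is \emph{identified} if it takes the same value in every model of the form \eqref{model} that gives the true path distribution under each $a\in\mathcal D$.

Say that a schedule $b$ is \emph{linked} to $\mathcal D$ if the following holds for every $t$, every $j$ and every monotone $\psi$. Whenever the variables $\psi\{Z_t(a),U_t^j\}$, $a\in\mathcal D$, agree almost surely, $\psi\{Z_t(b),U_t^j\}$ almost surely agrees with them.

\begin{thm}\label{thm:iff}
In model \eqref{model}, the path distribution under $b$ is identified if and only if $b$ is linked to $\mathcal D$. The joint law of the potential paths under all linked schedules is also identified.
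\end{thm}

The idea is as follows. Matching successive conditional quantiles pairs each day under one observed schedule with its twin under another. Twins receive the same shock at different state--treatment pairs, so they reveal how a response translates between those two pairs. Composing translations reaches pairs that no twins share. With only two schedules one might expect few translations. But the twin of a state depends on the whole history, so the pairs of twin states can fill an open subset of $\R^{2d}$.

\begin{thm}\label{thm:two}
In model \eqref{model}, let $\mathcal D$ contain a schedule $a$ and its complement $a'=\bm1-a$. Suppose that:
\begin{itemize}
\item[(i)] the state shocks have an everywhere positive joint density, and each $U_t^0$ has support $\R$ given the earlier state shocks;
\item[(ii)] for $j\ge1$, $g_t^j$ is $C^1$ in $(s,u)$ with $\partial_ug_t^j>0$;
\item[(iii)] for every $2\le t\le m$ and $y\in\R^d$, the map from the state shocks to $(S_t(a),S_t(a'))$ has Jacobian of rank $2d$ at some point where $S_t(a)=y$.
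\end{itemize}
Then the joint law of all $2^m$ potential paths is identified. In particular, $\QTE_\tau$ is identified for every $\tau$.
\end{thm}

For $d=1$, condition (iii) says only that no value of $S_t(a)$ determines $S_t(a')$. For general $d$, consider
\begin{equation}\label{inter}
S_{t+1}=\phi(t,A_t)+\Phi(t,A_t)S_t+(U_t^1,\dots,U_t^d)^\top .
\end{equation}
Condition (iii) holds if $\Phi(1,1)-\Phi(1,0)$ is invertible and $[\Phi(t,1)~\Phi(t,0)]$ has rank $d$ for $t\ge2$. Indeed, by induction the twin pair is then a surjective affine function of the shocks. The competing models are not required to be linear.

Some condition like (iii) is needed. Take the alternating design and suppose that $S_2(a)=S^\circ+a_1\Gamma$ with a constant $\Gamma\ne0$, and that $Y_2$ has an additive shock. For any $c\in\R$, add $c\,\Gamma^\top(S^\circ+\Gamma)$ to $U_2^0$ and subtract $c\,\Gamma^\top(s+a_2\Gamma)$ from $g_2^0$. Both observed paths are unchanged, while $\QTE_\tau$ changes by $-2c\|\Gamma\|^2$. Thus a linear model without interaction needs a restriction on the dependence of the shocks, such as the independence assumed by Li et al.\ (2024). A heterogeneous effect on the state can take the place of that restriction.

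\subsection{Estimation and inference procedures}\label{sec:proc}

For each $t$, choose $s=s(t)\le t$ such that $A_{s:t}=(A_s,\dots,A_t)$ is independent of the earlier treatments. Let $k=\max_t\{t-s(t)+1\}$ be the window length, and let $\pi_t$ be the law of $A_{s:t}$. The choice $s(t)=1$ is always available, and it is the only one for pure alternation. Designs that re-randomize at bounded intervals allow $k$ to stay bounded as $m$ grows.

Let $\G$ be a known class of mechanisms that contains every $g_t$. For a candidate $h=(h_1,\dots,h_m)\in\G^m$, define the residuals
\[
e_t^h(a)=h_t^{-1}\{Z_t(a),W_t(a)\}.
\]
They are observed at $a=A$. Let $X_t^h$ consist of $S_s$, the observed state residuals of periods $s,\dots,t$, and the observed outcome residual of period $t$. Its dimension is at most $r=(k+1)d+1$. At $h=g$ it is independent of $A_{s:t}$.

For window patterns $a,a'$ in the support of $\pi_t$, give day $i$ the weight
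\[
w_i=\frac{1\{A_{i,s:t}=a\}}{\pi_t(a)}-\frac{1\{A_{i,s:t}=a'\}}{\pi_t(a')}.
\]
Let $\mathcal H$ be the $L^2$-Sobolev space of order $r$ on the Euclidean space of $X_t^h$, and put
\[
\widehat I_t(h)=\max_{a,a'}\sup_{\|f\|_{\mathcal H}\le1}\Big|\frac1n\sum_{i=1}^nw_if(X_{i,t}^h)\Big|,
\qquad T(h)=\frac1m\sum_{t=1}^m\widehat I_t(h).
\]
The supremum equals $n^{-1}\{\sum_{i,l}w_iw_l\,\mathsf k(X_{i,t}^h,X_{l,t}^h)\}^{1/2}$, where $\mathsf k$ is the reproducing kernel of $\mathcal H$. This is a Mat\'ern kernel, and $\mathsf k(x,x)$ is constant.

\begin{itemize}
\item Step 1. Choose $\widehat h$ to minimize $T$ over $\G^m$, up to an error $n^{-1/2}$.
\item Step 2. For a candidate $h$ and $b\in\{\bm0,\bm1\}$, replay day $i$: run $h$ under $b$ from $S_{i,1}$, with the observed residuals as shocks. Let $R_i^h(b)$ be the total outcome, and let $Q^h_\tau(b)$ be the empirical quantile of these totals.
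\item Step 3. Set $\widehat\QTE_\tau=Q_\tau^{\widehat h}(\bm1)-Q_\tau^{\widehat h}(\bm0)$.
\item Step 4. For each $h$, replay all days under fresh independent draws from the design and recompute $T(h)$. Let $c_\alpha(h)$ be the $(1-\alpha)$-quantile of this randomization distribution, and let $\mathcal C=\{h:T(h)\le c_\alpha(h)\}$.
\item Step 5. With $\epsilon=\{\log(4/\alpha)/(2n)\}^{1/2}$ and $\tau\in(\epsilon,1-\epsilon)$, form
\[
\mathcal B_\tau=\bigcup_{h\in\mathcal C}\big[Q^h_{\tau-\epsilon}(\bm1)-Q^h_{\tau+\epsilon}(\bm0),\;Q^h_{\tau+\epsilon}(\bm1)-Q^h_{\tau-\epsilon}(\bm0)\big].
\]
Reject $H_0$ if $\mathcal B_\tau\subset(0,\infty)$.
\end{itemize}

\section{Spatiotemporal experiments, direct and indirect effects}

We prove Theorem \ref{thm:iff} for any ordered system in which each variable is monotone in its own shock and has known inputs among the treatments and earlier variables. It therefore also gives the exact criterion when a region responds to the states and treatments of its neighbors.

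The spatiotemporal design of Li et al.\ (2024) draws each region's starting policy independently. Its support thus contains the two schedules on which all regions alternate together. The proof of Theorem \ref{thm:two} allows any number of outcomes per period. Hence, if its conditions hold for the stacked state, the city-wide QTE is identified.

The unconditional direct and indirect effects compare the quantiles of $R(\bm1)$ and $R(\bm0)$ with those of $\sum_tY_t(\bm1_{t-1},0)$. The last sum combines different schedules. Theorem \ref{thm:two} identifies the joint law of all potential paths, so under its conditions it identifies both effects.

\section{Theoretical properties}

Appendix A states the assumptions in full. Assumption \ref{as:stable} requires bounded shocks, smooth mechanisms, a contracting state equation and window probabilities bounded below. Assumption \ref{as:analytic} requires a compact analytic family and a bounded density on each window. Neither is a mixing condition, and $g_t$ need not vary smoothly with $t$.

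We also need a quantitative form of linking. Let $A^{[t]}$ be $A$ with $A_{s(t):t}$ replaced by an independent copy. A candidate $h$ satisfies \emph{$L^q$-coverage} with constant $K$ if
\begin{equation}\label{cov}
\|e_t^h(b)-e_t^h(A)\|_{L^q}\le K\|e_t^h(A^{[t]})-e_t^h(A)\|_{L^q}
\quad\text{for all $t$ and $b\in\{\bm0,\bm1\}$}.
\end{equation}
In words, an error that affects the target must also show up when the window is re-randomized. The constant $K$ plays the role that a bound on the marginal density ratio plays in Markov problems.

Let $\widetilde\QTE_\tau$ be the infeasible estimator that observes both $R_i(\bm1)$ and $R_i(\bm0)$ on every day and subtracts their empirical quantiles. Call $\tau$ \emph{regular} if the quantile functions of $R(\bm1)/m$ and $R(\bm0)/m$ are $L$-Lipschitz on $[\tau-1/L,\tau+1/L]\subset(0,1)$, where $L$ is the constant of Appendix A.

\begin{thm}\label{thm:rate}
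Suppose that model \eqref{model} and Assumption \ref{as:stable} hold.
\begin{itemize}
\item[(i)] If Assumption \ref{as:analytic} holds and all $h\in\G^m$ satisfy $L^\infty$-coverage with constant $K$, then
\[
\E\sup_{0<\tau<1}m^{-1}|\widehat\QTE_\tau-\widetilde\QTE_\tau|\le Cn^{-1/2}.
\]
At every regular $\tau$, moreover, $\E\,m^{-1}|\widehat\QTE_\tau-\QTE_\tau|\le Cn^{-1/2}$.
\item[(ii)] If all $h\in\G^m$ satisfy $L^2$-coverage with constant $K$, then, without Assumption \ref{as:analytic},
\[
\E\int_0^1m^{-1}|\widehat\QTE_\tau-\QTE_\tau|\,d\tau\le Cn^{-1/2^{k+1}}.
\]
\end{itemize}
The constant $C$ depends only on $\G$, $k$, $L$ and $K$.
\end{thm}

For bounded $k$ and $K$, this answers (Q2). The rate in (i) cannot be improved in general: if $Y_t=(1+A_t)V$ for a day-level variable $V$, then $\QTE_\tau/m$ is a quantile of $V$, of which we see $n$ copies. We do not claim that the exponent in (ii) is optimal.

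\begin{thm}\label{thm:test}
Suppose that model \eqref{model} holds with $g\in\G^m$.
\begin{itemize}
\item[(i)] For every design, shock law, $n$ and $m$, with probability at least $1-2\alpha$ we have $\QTE_\tau\in\mathcal B_\tau$ for all $\tau\in(\epsilon,1-\epsilon)$. The test therefore has level at most $2\alpha$.
\item[(ii)] Under the conditions of Theorem \ref{thm:rate}(i), for fixed $\alpha$ and regular $\tau$,
\[
\sup_{x\in\mathcal B_\tau}m^{-1}|x-\QTE_\tau|=O_p(n^{-1/2}),
\]
uniformly in $m$ and over all models with the same $\G,k,L,K$. The power tends to one when $m^{-1}\QTE_\tau\gg n^{-1/2}$.
\end{itemize}
\end{thm}

For comparison, Li et al.\ (2024) prove asymptotic validity for the conditional effect when $m\asymp n^c$ with $1/2<c<3/2$. Their test detects per-period effects much larger than $n^{-1/2}\log(nm)$.

Under pure alternation $k=m$, so Theorem \ref{thm:rate} gives rates only for fixed $m$. The next result controls the dependence on $m$, at the price of modelling the shock law. Order all coordinates by period. A Borel map is \emph{triangular} if its $i$th coordinate depends only on the first $i$ arguments and is an increasing homeomorphism in the $i$th.

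\begin{thm}\label{thm:kl}
Assume model \eqref{model}, take any design, and set $s(t)=1$. Consider a fitted model of the form \eqref{model} with mechanisms $h$, and suppose that:
\begin{itemize}
\item its shocks have law $G(\xi)$, where $\xi$ is standard Gaussian and $G$ is triangular and $\Lambda$-Lipschitz;
\item each $h_t^j$ is $L$-Lipschitz in $(s,u)$, and for $j\ge1$ it is $\rho$-Lipschitz in $s$ for the maximum norm, with $\rho<1$;
\item $h$ satisfies $L^2$-coverage with constant $K$.
\end{itemize}
Let $\QTE^{\rm fit}_\tau$ be its QTE. Let $D=\mathrm{KL}(\text{true}\,\|\,\text{fitted})$ for the law of one observed day. Then
\[
\frac1m\Big\{\int_0^1(\QTE^{\rm fit}_\tau-\QTE_\tau)^2d\tau\Big\}^{1/2}\le C(1+K)\Lambda\,(D/m)^{1/2},\qquad C=C(d,L,\rho).
\]

Suppose further that the fit maximizes the likelihood over a finite family of such models that contains the truth. Suppose that in each period $t=0,\dots,m$ the family yields at most $N$ conditional log-likelihood ratios $\ell=\log(\text{true}/\text{candidate})$, each satisfying $\log\E e^{-\ell/2}\le-\E\ell/B$ with $\E\ell<\infty$. Then the expected value of the left side is at most $C(1+K)\Lambda(B\log N/n)^{1/2}$.
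\end{thm}

Here $D/m$ is the excess log-loss per period on the schedules that were actually run. For Gaussian shocks, $\Lambda^2$ can be taken to be the largest eigenvalue of the covariance matrix. It is therefore $O(m)$ for any nonsingular covariance matrix with bounded diagonal.

Finally, we verify coverage in two cases.

\begin{prop}\label{prop:cov}
(i) Take the Bernoulli design and Assumption \ref{as:stable}. Suppose that every mechanism in $\G$ is affine in $z$ on $\mathcal K\times\{0,1\}$ for each $u$, with $\mathcal K$ as in Appendix A. Suppose that the true state equation is \eqref{inter} with $\Phi(t,A_t)=\Phi(t)$ and $\phi(t,A_t)=\phi_0(t)+A_t\Gamma(t)$. Put $v_{t,l}=\Phi(t-1)\cdots\Phi(l+1)\Gamma(l)$. If
\begin{equation}\label{ctrl}
\sum_{l<s(t)}|c^\top v_{t,l}|\le\kappa\sum_{s(t)\le l<t}|c^\top v_{t,l}|\quad\text{for all $t$ and $c\in\R^d$},
\end{equation}
then all $h\in\G^m$ satisfy \eqref{cov} for $q=2$ and $q=\infty$, with $K\le C(\G,k,L)(1+\kappa)$.

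(ii) Take the alternating design. Suppose that $g$ and $h$ have additive shocks and are affine in $s$ for each treatment. In the true equation \eqref{inter}, let $\|\Phi(t,\cdot)\|_\infty\le\rho<1$, and let the intercepts and the second moments of the shocks be bounded by $L$. Suppose that all singular values of each $\Phi(t,1)-\Phi(t,0)$, and of the joint covariance matrix of the state shocks, are at least $1/L$. Then \eqref{cov} holds for $q=2$ with $K=K(d,\rho,L)$.
\end{prop}

Condition \eqref{ctrl} says that recent treatments move the state in every direction in which older ones do. It is unchanged when all $\Gamma(t)$ are multiplied by a common factor, and it holds when they vanish. For $d=1$ and windows of length two it holds if the $|\Gamma(t)|$ are comparable. In this setting the bounds of Theorems \ref{thm:rate} and \ref{thm:test} are uniform as the signal shrinks to an A/A experiment.

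\section{Discussion}

Under the conditions above, monotonicity in exogenous shocks does the work usually assigned to the Markov property. It also makes the shared rank unnecessary, because replaying whole days preserves their serial dependence and no quantiles have to be added. For practice, the results suggest re-tossing the phase of an alternating design every few periods.

Several questions remain. We do not know whether pure alternation admits a horizon-free rate under the density condition of Assumption \ref{as:analytic} without a model for the shocks. The constant in Theorem \ref{thm:rate}(i) is not explicit and depends on the state dimension, so it is not uniform in the number of regions. Identification and the validity of the band allow heavy tails, but Theorem \ref{thm:rate} assumes bounded shocks. The criterion $T$ need not be convex, and we have not studied its computation or its numerical performance.

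\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alomar, A., Hamadanian, P., Nasr-Esfahany, A., Agarwal, A., Alizadeh, M. and Shah, D. (2023). CausalSim: A causal framework for unbiased trace-driven simulation. \emph{NSDI}.

Berry, S. T. and Compiani, G. (2023). An instrumental variable approach to dynamic models. \emph{Rev. Econ. Stud.} 90.

Bogachev, V. I., Kolesnikov, A. V. and Medvedev, K. V. (2005). Triangular transformations of measures. \emph{Sb. Math.} 196.

Caetano, C. and Escanciano, J. C. (2021). Identifying multiple marginal effects with a single instrument. \emph{Econometric Theory} 37.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73.

D'Haultf\oe uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83.

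Fefferman, C. and Narasimhan, R. (1995). Bernstein's inequality and the resolution of spaces of analytic functions. \emph{Duke Math. J.} 81.

Feng, J. (2020). Matching points: Supplementing instruments with covariates in triangular models. arXiv:1904.01159.

Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Ann. Statist.} 51.

Imbens, G. W. and Rosenbaum, P. R. (2005). Robust, accurate confidence intervals with a weak instrument. \emph{J. R. Stat. Soc. A} 168.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{J. Mach. Learn. Res.} 21.

Li, T., Shi, C., Lu, Z., Li, Y. and Zhu, H. (2024). Evaluating dynamic conditional quantile treatment effects with applications in ridesharing. \emph{J. Amer. Statist. Assoc.} 119, 1736--1750. arXiv:2305.10187.

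Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. \emph{NeurIPS}.

Manski, C. F. (1983). Closest empirical distribution estimation. \emph{Econometrica} 51.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18.

Nasr-Esfahany, A., Alizadeh, M. and Shah, D. (2023). Counterfactual identifiability of bijective causal models. \emph{ICML}. arXiv:2302.02228.

Roytwarf, N. and Yomdin, Y. (1997). Bernstein classes. \emph{Ann. Inst. Fourier} 47.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83.

Wang, L., Zhou, Y., Song, R. and Sherwood, B. (2018). Quantile-optimal treatment regimes. \emph{J. Amer. Statist. Assoc.} 113.

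Zhang, Y. and Jiang, N. (2024). On the curses of future and history in future-dependent value functions for off-policy evaluation. arXiv:2402.14703.
\endgroup

\appendix
\section{Regularity assumptions}

Fix $L\ge1$ and $\rho<1$.

\begin{asmp}\label{as:stable}
Every coordinate of $U$ lies in $[-L,L]$, and every nonzero value of $\pi_t$ is at least $1/L$. Each $g_t$ belongs to $\G$. For both treatments, every coordinate $h^j$ of every mechanism in $\G$ satisfies:
\begin{itemize}
\item[(a)] it is $C^r$ in $(s,u)$, and its derivatives of orders $0,\dots,r$ are bounded on each compact set, uniformly over $\G$;
\item[(b)] $\partial_uh^j\ge1/L$;
\item[(c)] if $j\ge1$, it is $\rho$-Lipschitz in $s$ for the maximum norm.
\end{itemize}
\end{asmp}

By (a) and (c), some closed cube $\mathcal K\supset[-L,L]^d$ is mapped into itself by every state equation in $\G$ when the shocks lie in $[-L,L]$. Fix such a cube. It contains all potential states.

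\begin{asmp}\label{as:analytic}
We have $\G=\{h_\theta:\theta\in\Theta\}$ for a compact subset $\Theta$ of a Euclidean space. For both treatments, $h_\theta^j$ is jointly real analytic in $(\theta,s,u)$ on a neighborhood of $\Theta\times\mathcal K\times\R$. Each true window vector $X_t^g$ has a density bounded by $L$.
\end{asmp}

The vector $X_t^g$ contains only one outcome shock. Assumption \ref{as:analytic} thus permits a shared rank, as well as day-level factors and long memory. It does not require $\theta$ to be identified.

\section{Proofs of the theorems}

The constants $c,C>0$ may change from line to line and depend only on the quantities allowed in the statement being proved. We take $\widehat h$ to be measurable. Two lemmas appear at the end.

\begin{proof}[\bf Proof of Theorem \ref{thm:iff}]
List the coordinates of the path in order as $V_1,\dots,V_J$. Then $V_i(a)=g_i\{Z_i(a),U_i\}$, where $Z_i(a)$ is a known function of $a$ and $V_{<i}(a)$. For the initial state, $Z_i$ is constant. Given other monotone functions $h_i$, set
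\[
\psi_i(z,u)=h_i^{-1}\{z,g_i(z,u)\},\qquad H^a(U)=\big(\psi_i\{Z_i(a),U_i\}\big)_{i\le J}.
\]
Each $\psi_i$ is monotone and each $H^a$ is triangular. Running $h$ under $a$ with shocks $H^a(U)$ reproduces $V(a)$. The map from shocks to paths is a Borel bijection with a Borel inverse. Therefore a model with mechanisms $h$ and shock law $P'$ gives the true path distribution under $a$ if and only if $H^a(U)\sim P'$.

Suppose this holds for all $a\in\mathcal D$. By Lemma \ref{lem:rigid}, the vectors $H^a(U)$, $a\in\mathcal D$, almost surely equal one vector $U'\sim P'$. If $b$ is linked, applying the definition to each $\psi_i$ gives $H^b(U)=U'$. Hence $h$, driven by $U'$, reproduces the true paths under all linked schedules simultaneously. This proves sufficiency and the joint statement.

Conversely, suppose that $\psi$ violates the definition at coordinate $i$. Set $h_i(z,u)=g_i\{z,\psi^{-1}(z,u)\}$ and keep the other mechanisms. Then $H^a(U)$ is almost surely the same vector $U'$ for all $a\in\mathcal D$. So $h$, with the law of $U'$, is observationally equivalent to the truth. But $H^b(U)\ne U'$ with positive probability. By Lemma \ref{lem:rigid} their laws differ, and hence so do the two path distributions under $b$.
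\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:two}]
We show that every $b$ is linked. At $t=1$, $Z_1(b)$ equals $Z_1(a)$ or $Z_1(a')$, so there is nothing to prove. Let $t\ge2$, and suppose that $\psi\{Z_t(a),U_t^j\}=\psi\{Z_t(a'),U_t^j\}$ almost surely. The earlier state shocks determine both states, and given them $U_t^j$ has full support. By continuity, almost surely $\psi\{Z_t(a),u\}=\psi\{Z_t(a'),u\}$ for all $u$.

Fix a rational $u$, and write $f(s)=\psi\{(s,a_t),u\}$ and $\bar f(s)=\psi\{(s,a_t'),u\}$. Fix $y\in\R^d$. Near the point supplied by (iii), the submersion theorem makes $(S_t(a),S_t(a'))$ part of a $C^1$ coordinate system. The shock density is positive, so $f(s)=\bar f(s')$ for Lebesgue almost all $(s,s')$ in a product of open balls, the first of which contains $y$. By Fubini's theorem, $f$ is almost everywhere constant near $y$. Since $\R^d$ is connected, $f$ equals a single constant almost everywhere.

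Under any schedule, the map from state shocks to states is a $C^1$ diffeomorphism. Every potential state therefore has an almost everywhere positive density. Applying this to $S_t(a')$ shows that $\bar f$ equals the same constant almost everywhere. Applying it to $S_t(a)$ and $S_t(b)$, and using $b_t\in\{a_t,a_t'\}$, gives $\psi\{Z_t(b),u\}=\psi\{Z_t(a),u\}$ almost surely. This holds simultaneously for all rational $u$, hence for all $u$ by continuity, and in particular at $u=U_t^j$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:rate}]
The proof has four steps. We first control the sampling error of the criterion. We then construct a test function that turns balance in distribution into agreement of residuals. The third step iterates this within a window, and the last step replays the day.

Fix $t$ and write $X=X_t^g$. It lies in a box $\mathcal Q$, the product of $\mathcal K$ and copies of $[-L,L]$, and it is independent of $A_{s:t}$. On the event $A_{s:t}=a$ we have $X_t^h=H^a(X)$. Here $H^a$ runs $g$ under $a$ from the given state and shocks, and then takes residuals under $h$.

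The map $H^a$ is triangular and fixes the coordinates of $S_s$. Each other coordinate depends only on $S_s$, the shocks of earlier periods and its own shock. The inverse of $H^a$ has the same form, with $g$ and $h$ exchanged. By Assumption \ref{as:stable}, both maps are bounded in $C^r$ on compact sets, uniformly in $g$, $h$, $a$ and $t$.

\emph{Step 1: sampling error.} Define
\[
I_t(h)=\max_{a,a'}\sup_{\|f\|_{\mathcal H}\le1}|\E f\{H^a(X)\}-\E f\{H^{a'}(X)\}|.
\]
Multiply $f\circ H^a$ by a fixed smooth cutoff that equals one on $\mathcal Q$. By the chain rule and a change of variables, the product has Sobolev norm at most $C\|f\|_{\mathcal H}$. With $\E_n$ the average over days, it follows that
\[
\sup_h|\widehat I_t(h)-I_t(h)|\le C\Delta_t,\qquad
\Delta_t=\sum_a\big\|(\E_n-\E)\,1\{A_{s:t}=a\}\,\mathsf k(X,\cdot)\big\|_{\mathcal H}.
\]
Each term is the norm of an average of independent, centered, bounded elements of a Hilbert space. Hence $\E\Delta_t\le Cn^{-1/2}$. Put $\Delta=m^{-1}\sum_t\Delta_t$. Since $I_t(g)=0$,
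\begin{equation}\label{basic}
\frac1m\sum_tI_t(h)\le T(h)+C\Delta\ \text{ for all }h,\qquad T(\widehat h)\le C\Delta+n^{-1/2}.
\end{equation}

\emph{Step 2: a test function.} Fix $h$, two patterns $a,a'$ and a shock coordinate $i$. For $x\in\mathcal Q$, let $y=x_i$, and let $p$ collect the initial state and the shocks of earlier periods. Write $H_p^a$ for the corresponding block of $H^a$, and set
\[
\delta(p,y)=H_i^{a'}(p,y)-H_i^a(p,y),\qquad \eta(p)=\|H_p^{a'}(p)-H_p^a(p)\|.
\]
Fix a slightly larger box $\mathcal Q^+$ that contains $\mathcal Q$ in its interior, and let $\nu=\|\delta\|_{C^r(\mathcal Q^+)}$. We claim that
\begin{equation}\label{key}
\E\delta^2\le C\nu\{I_t(h)+\E\eta\},
\end{equation}
where the expectations are over $x=X$.

Let $\chi(p,y)\ge0$ be a fixed smooth function that is supported in the interior of the projection of $\mathcal Q^+$ and equals one on a neighborhood of the projection of $\mathcal Q$. Define
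\[
F(p,y)=\int_0^y\chi(p,w)\delta(p,w)\,dw .
\]
Let $f$ be $F\circ(H^a)^{-1}$, multiplied by a fixed smooth cutoff that equals one on a box containing all the sets $H^a(\mathcal Q)$ and $H^{a'}(\mathcal Q)$. Then $F$ is $C\nu$-Lipschitz and $\|f\|_{\mathcal H}\le C\nu$. Also
\[
f\{H^a(x)\}=F(p,y),\qquad f\{H^{a'}(x)\}=F(p',y'),
\]
where $(p',y')$ are the corresponding coordinates of $(H^a)^{-1}\{H^{a'}(x)\}$.

Define $y^\circ$ by $H_i^a(p,y^\circ)=H_i^{a'}(p,y)$. The images of $(p',y')$ and $(p,y^\circ)$ under $H^a$ differ only in the $p$-block, and by $\eta(p)$. Since $(H^a)^{-1}$ is Lipschitz on compact sets,
\[
|F(p',y')-F(p,y^\circ)|\le C\nu\,\eta(p).
\]

Suppose that $\delta(p,y)>0$. Then $y^\circ-y\ge c\,\delta(p,y)$. For $w\in[y,y^\circ]$, monotonicity gives
\[
H_i^{a'}(p,w)\ge H_i^{a'}(p,y)=H_i^a(p,y^\circ)\ge H_i^a(p,w),
\]
so $\delta(p,w)\ge0$. The function $\delta$ is uniformly bounded and Lipschitz on $\mathcal Q^+$. Hence, on an initial part of $[y,y^\circ]$ of length $c\,\delta(p,y)$, we have $\chi=1$ and $\delta(p,w)\ge\delta(p,y)/2$. Therefore
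\[
F(p,y^\circ)-F(p,y)\ge c\,\delta(p,y)^2 .
\]
The case $\delta(p,y)<0$ is symmetric, and the case $\delta(p,y)=0$ is trivial. Altogether,
\[
f\{H^{a'}(x)\}-f\{H^a(x)\}\ge c\,\delta^2-C\nu\eta\quad\text{on }\mathcal Q.
\]
The left side has expectation at most $C\nu I_t(h)$, which proves \eqref{key}.

\emph{Step 3: iteration within the window.} In the first period of the window, $\eta=0$. In each later period, $\eta$ is at most the sum of the $|\delta|$'s of the earlier periods.

Under Assumption \ref{as:analytic}, $\delta$ is determined by at most $2k$ parameters in $\Theta$, namely those of $g$ and $h$ in the window. By the analytic implicit function theorem, it is jointly analytic in these parameters and in $x$ on a neighborhood of $\Theta^{2k}\times\mathcal Q$. By compactness we may choose $\mathcal Q^+$ so that this neighborhood contains $\Theta^{2k}\times\mathcal Q^+$. There are only finitely many window lengths, patterns and coordinates. Lemma \ref{lem:analytic} therefore gives $\nu^2\le C\,\E\delta^2$ with a single constant. With \eqref{key}, this yields $\nu\le C\{I_t(h)+\E\eta\}$. Induction over at most $k$ periods gives
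\begin{equation}\label{sup}
\|e_t^h(A^{[t]})-e_t^h(A)\|_{L^\infty}\le\max_{a,a'}\sup_{\mathcal Q}\|H^{a'}-H^a\|\le CI_t(h).
\end{equation}
Without Assumption \ref{as:analytic}, we still have $\nu\le C$ and $I_t(h)\le C$. Then \eqref{key} gives $\|\delta\|_{L^2}\le C\{I_t(h)+\|\eta\|_{L^2}\}^{1/2}$, and the same induction gives
\begin{equation}\label{ltwo}
\|e_t^h(A^{[t]})-e_t^h(A)\|_{L^2}\le CI_t(h)^{1/2^k}.
\end{equation}

\emph{Step 4: replay.} Run $h$ under $b$ with two uniformly bounded shock sequences $u$ and $u'$. By contraction, both state paths stay in a fixed compact set, and
\[
\|S_{t+1}-S'_{t+1}\|_\infty\le\rho\|S_t-S_t'\|_\infty+C\|u_t-u_t'\|.
\]
Also $|Y_t-Y_t'|\le C(\|S_t-S_t'\|_\infty+\|u_t-u_t'\|)$. Summing over $t$, the totals satisfy
\begin{equation}\label{lip}
|R-R'|\le C\sum_{t=0}^m\|u_t-u_t'\|.
\end{equation}
The shocks $e^h(A)$ produce $R^h(b)$, and the shocks $e^h(b)$ produce the true total $R(b)$. Hence
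\begin{equation}\label{replay}
|R^h(b)-R(b)|\le C\sum_{t=1}^m\|e_t^h(b)-e_t^h(A)\|.
\end{equation}

For part (i), the residuals are continuous in $U$. Their essential suprema therefore bound them on the support of $(A,U)$, which almost surely contains all sample points. Combining \eqref{cov}, \eqref{basic}, \eqref{sup} and \eqref{replay}, we get almost surely
\begin{equation}\label{allh}
\max_i|R_i^h(b)-R_i(b)|\le Cm\{T(h)+\Delta\}\quad\text{for all }h\in\G^m,\ b\in\{\bm0,\bm1\}.
\end{equation}
Order statistics are $1$-Lipschitz for the maximum norm. Taking $h=\widehat h$ and using \eqref{basic} proves the first claim.

Let $\zeta$ be the larger of the two Kolmogorov distances between the empirical and true laws of $R(b)$, $b\in\{\bm0,\bm1\}$. Each distance exceeds $x$ with probability at most $2e^{-2nx^2}$ (Massart, 1990). The empirical $\tau$-quantile lies between the true quantiles at levels $\tau\pm\zeta$ whenever these levels are in $(0,1)$. Since $|R(b)|\le Cm$, at a regular $\tau$ we get $\E|\widetilde\QTE_\tau-\QTE_\tau|\le Cm\,\E\zeta\le Cmn^{-1/2}$. This proves the second claim.

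For part (ii), given $A_t$, the quantity $\|e_t^h(b)-e_t^h(A)\|^2$ is a function of the bounded vector $(S_t,S_t(b),U_t)$, with $C^r$ norm bounded uniformly in $h$ on compact sets. This vector has dimension $3d+1<2r$. The argument of Step 1 thus gives variables $\Delta_t'$ with $\E\Delta_t'\le Cn^{-1/2}$ such that
\[
\E_n\|e_t^h(b)-e_t^h(A)\|^2\le\|e_t^h(b)-e_t^h(A)\|_{L^2}^2+\Delta_t'\quad\text{for all }h.
\]
By \eqref{cov}, \eqref{ltwo} and \eqref{replay},
\[
\E_n|R^h(b)-R(b)|\le C\sum_t\{I_t(h)^{1/2^k}+(\Delta_t')^{1/2}\}.
\]
At $h=\widehat h$, Jensen's inequality and \eqref{basic} bound the expectation by $Cmn^{-1/2^{k+1}}$. The $L^1$ distance between two quantile functions is at most the mean distance under any coupling. It also equals the $L^1$ distance between the distribution functions. The first fact bounds the integrated distance from $\widehat\QTE$ to $\widetilde\QTE$. The second bounds the expected integrated distance from $\widetilde\QTE$ to $\QTE$ by $Cmn^{-1/2}$.
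\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:test}]
(i) At $h=g$ the residuals are the true shocks. Given the shocks, the randomization distribution in Step 4 of Section \ref{sec:proc} is then the law of $T(g)$. Hence $g\in\mathcal C$ with probability at least $1-\alpha$. Moreover $R_i^g(b)=R_i(b)$, and $\zeta\le\epsilon$ with probability at least $1-\alpha$. On the latter event,
\[
Q^g_{\tau-\epsilon}(b)\le Q_\tau\{R(b)\}\le Q^g_{\tau+\epsilon}(b)
\]
for both $b$ and all $\tau\in(\epsilon,1-\epsilon)$. A union bound completes the proof.

(ii) Condition on the data. In the replayed sample, the window vector of a day depends only on its redrawn treatments before $s(t)$. The weight $w_i$ is independent of these, centered and bounded by $L$. Different days are independent. The recomputed $T(h)$ therefore has mean at most $Cn^{-1/2}$, and Markov's inequality gives $c_\alpha(h)\le Cn^{-1/2}/\alpha$ for every $h$.

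By \eqref{allh}, for all $h\in\mathcal C$ the replayed quantiles are within $Cm(n^{-1/2}/\alpha+\Delta)$ of the infeasible ones. When $\epsilon+\zeta\le1/L$, the infeasible quantiles at $\tau\pm\epsilon$ are within $Lm(\epsilon+\zeta)$ of $Q_\tau\{R(b)\}$. Both $\Delta$ and $\zeta$ have mean at most $Cn^{-1/2}$, which gives the bound. The statement about power follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:kl}]
We may assume $D<\infty$. Let $H^a(U)=(U_0,e_1^h(a),\dots,e_m^h(a))$ and $\xi^a=G^{-1}\{H^a(U)\}$. The vector $\xi^a$ is a bijective function of the path under $a$, and in the fitted model the same function is standard Gaussian. Hence $D=\E D_A$, where $D_a$ is the divergence of the law of $\xi^a$ from the standard Gaussian law.

For $a\in\mathcal D$, the vector $\xi^a$ has a density and is a triangular function of $U$. The conditional distribution functions $F_i(\cdot\mid U_{<i})$ of the coordinates of $U$ are therefore continuous. Let $F_N$ be the standard normal distribution function, and set $\xi_i=F_N^{-1}\{F_i(U_i\mid U_{<i})\}$. Then $\xi$ is standard Gaussian.

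Triangular maps preserve conditional ranks. So, given $\xi^a_{<i}$, the variable $\xi_i$ is the increasing rearrangement of $\xi_i^a$ to $N(0,1)$, with the same $\xi$ for every $a\in\mathcal D$. Talagrand's inequality states that the increasing rearrangement $M$ of a law $\mu$ on $\R$ to $N(0,1)$ satisfies
\[
\int\{x-M(x)\}^2d\mu(x)\le2\,\mathrm{KL}\{\mu\,\|\,N(0,1)\}.
\]
Applying it conditionally and summing with the chain rule gives $\E\|\xi^a-\xi\|^2\le2D_a$. Thus
\[
\|H^A(U)-G(\xi)\|_{L^2}\le\Lambda(2D)^{1/2}.
\]
The same bound holds for an independent copy $A'$ of $A$. Squaring \eqref{cov} and summing over $t$ gives $\|H^b(U)-H^A(U)\|_{L^2}\le K\|H^{A'}(U)-H^A(U)\|_{L^2}$. By the triangle inequality,
\[
\|H^b(U)-G(\xi)\|_{L^2}\le(2K+1)\Lambda(2D)^{1/2}.
\]
Run $h$ under $b$. The shocks $H^b(U)$ give the true total, and the shocks $G(\xi)$ give a total with the fitted law. Here \eqref{lip} holds without boundedness, because the Lipschitz bounds are global. By the Cauchy--Schwarz inequality, the two totals differ in $L^2$ by at most $C(1+K)\Lambda(mD)^{1/2}$. The quantile coupling minimizes the $L^2$ distance, which proves the first claim.

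For the second claim, each period ratio satisfies $\E\exp\{n(\E\ell/B-\E_n\ell/2)\}\le1$. By Jensen's inequality, the maximum of $\E\ell/B-\E_n\ell/2$ over the at most $N$ ratios of a period has mean at most $\log N/n$. For the maximum likelihood fit, the sum over periods of $\E_n\ell$ is nonpositive, and the sum of $\E\ell$ is $D$. Hence $D$ has mean at most $B(m+1)\log N/n$. Another application of Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:cov}]
(i) Condition on $(A,U)$ and fix $t$ and $j$. Write $e(a)$ for the $j$th coordinate of $e_t^h(a)$. The function $z\mapsto g_t^j(z,U_t^j)-h_t^j\{z,e(A)\}$ is affine and vanishes at $Z_t(A)$. At $z=Z_t(a)$ it equals $h_t^j\{z,e(a)\}-h_t^j\{z,e(A)\}$. By Assumption \ref{as:stable}, $|e(a)-e(A)|$ is therefore comparable to
\[
\Big|c_0(a_t-A_t)+\sum_{l<t}(a_l-A_l)\,c^\top v_{t,l}\Big|,
\]
where $c_0$ and $c$ do not depend on $a$. By \eqref{ctrl}, the value at $a=b$ is at most $(1+\kappa)k$ times the largest value obtained by flipping one treatment of $A$ within the window. Each such flip equals $A^{[t]}$ with conditional probability at least $2^{-k}$. This gives \eqref{cov} for both values of $q$.

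(ii) At $t=1$, \eqref{cov} holds with $K=1$. For $t\ge2$, let $x_1$ and $x_0$ be the states in period $t$ under the alternating schedules with $a_t=1$ and $a_t=0$. The pair $(x_0,x_1)$ is affine in the state shocks. The block of coefficients on the state shocks with indices $t-2$ and $t-1$ is
\[
\begin{pmatrix}\Phi(t-1,1)&I\\ \Phi(t-1,0)&I\end{pmatrix},
\]
which has a bounded inverse. The covariance matrix of $(x_0,x_1)$ is therefore bounded below.

Each coordinate of $e_t^h(a)$ has the form $U_t^j+\beta_{a_t}^\top S_t(a)+\gamma_{a_t}$. Let $\sigma=\|\beta_1^\top x_1-\beta_0^\top x_0+\gamma_1-\gamma_0\|_{L^2}$. In this coordinate, the norm on the right of \eqref{cov} is $\sigma/\sqrt2$. The covariance bound gives $\|\beta_0\|+\|\beta_1\|\le C\sigma$. By contraction, all potential states have bounded second moments. It follows that $|\gamma_1-\gamma_0|\le C\sigma$, and then that the left side of \eqref{cov} is at most $C\sigma$ in this coordinate.
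\end{proof}

\begin{lemma}\label{lem:rigid}
Let $U$ be any random vector, and let $H$ and $H'$ be triangular. If $H(U)$ and $H'(U)$ have the same law, then they are almost surely equal.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:rigid}]
In one dimension, let $Q$ be the quantile function of $U$. The functions $H\circ Q$ and $H'\circ Q$ are nondecreasing on $(0,1)$ and have the same distribution, so they agree almost everywhere. In general, suppose that the first $i-1$ coordinates agree almost surely. They generate the same $\sigma$-field as $U_{<i}$. Hence $H_i(U)$ and $H_i'(U)$ have the same conditional law given $U_{<i}$, and the one-dimensional case applies conditionally.
\end{proof}

\begin{lemma}\label{lem:analytic}
Let $\Theta$ be compact, let $\mathcal Q$ be a compact box with nonempty interior, and let $f$ be real analytic near $\Theta\times\mathcal Q$. For any $r$ and $L$ there is a constant $C$ such that
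\[
\|f(\theta,\cdot)\|_{C^r(\mathcal Q)}\le C\|f(\theta,\cdot)\|_{L^2(P)}
\]
for every $\theta\in\Theta$ and every probability measure $P$ on $\mathcal Q$ with density at most $L$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:analytic}]
Suppose not. Then there are $\theta_l\to\theta_0$ and $P_l$ such that $f_l=f(\theta_l,\cdot)$ is not identically zero on $\mathcal Q$ and $\|f_l\|_{L^2(P_l)}/\|f_l\|_{C^r(\mathcal Q)}\to0$.

Fix $x_0\in\mathcal Q$ and expand $f(\theta,x)=\sum_\beta c_\beta(\theta)(x-x_0)^\beta$ near $(\theta_0,x_0)$. Rings of convergent power series are Noetherian local rings. So finitely many of the germs $c_\beta$ at $\theta_0$, say those with $\beta\in B(x_0)$, generate the ideal generated by all of them. Let $\mathcal J$ be the ideal they generate in the ring at $(\theta_0,x_0)$, and let $\mathfrak m$ be its maximal ideal. Then $f\in\mathcal J+\mathfrak m^N$ for every $N$. Krull's intersection theorem states that $\bigcap_N(\mathcal J+\mathfrak m^N)=\mathcal J$. Hence
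\[
f(\theta,x)=\sum_{\beta\in B(x_0)}c_\beta(\theta)f_\beta(\theta,x)
\]
with convergent series $f_\beta$. For large $l$, the function $f_l$ thus extends holomorphically to a fixed complex polydisc around $x_0$. There it is bounded by a constant times $\max_{\beta\in B(x_0)}|c_\beta(\theta_l)|$.

Cover $\mathcal Q$ by finitely many such polydiscs. Let $\mu_l$ be the largest of the finitely many selected $|c_\beta(\theta_l)|$. It is positive because $f_l\not\equiv0$ on $\mathcal Q$. By Montel's theorem, a subsequence of $f_l/\mu_l$ converges locally uniformly, with all derivatives, to an analytic function $f_\infty$ on a connected neighborhood of $\mathcal Q$. One of the selected Taylor coefficients of $f_\infty$ has modulus one. So $f_\infty\not\equiv0$, and its zero set is Lebesgue null.

Choose $\eta>0$ such that $\{x\in\mathcal Q:|f_\infty(x)|\le2\eta\}$ has Lebesgue measure at most $1/(2L)$. Along the subsequence, eventually $\|f_l/\mu_l\|_{L^2(P_l)}\ge\eta/\sqrt2$, while $\|f_l/\mu_l\|_{C^r(\mathcal Q)}$ stays bounded. This is a contradiction.
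\end{proof}

\end{document}
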